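\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{Randomization-based inference for multitiered experiments:\\
exact tests for a chain of randomizations}
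\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop tests and confidence regions for multitiered experiments
that are exact under randomization and additivity alone. With a chain of
randomizations, Fisher's randomization test may have no power, and every
permutation test on linear functions of the data may be inefficient.
We characterize all exact tests, extending a theorem of Lehmann and Stein.
For poset block structures we then construct a randomized $p$-value that is
exactly uniform whatever the unit effects. In a wide class of designs, with any
number of tiers and no requirement of structure balance, it is asymptotically
equivalent to the $p$-value from generalized least squares with known variance
components.
\end{abstract}

\section{Introduction}

Fisher \cite{Fisher} showed that the randomization of an experiment supplies
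an exact test of significance. Two later theorems explain why this test is the
right one. Lehmann and Stein \cite{LS} proved that every exact test is a
permutation test, and Hoeffding \cite{Hoeffding} proved that, in standard designs,
the permutation test is asymptotically as powerful as the normal-theory test.
So normality is not needed for exactness, and little is lost by doing
without it.

All three results concern a single randomization. Brien and Bailey \cite{BrBa}
describe experiments with several, such as those in which a field phase is followed by
a laboratory phase. Bailey and Brien \cite{BB} derive the model for a chain of
randomizations, together with its estimation theory. For tests and confidence
intervals, however, they find it necessary to add the assumption of multivariate normality
(\cite{BB}, Section~12). The obstacle is that the response is a sum of terms
whose distributions are invariant under \emph{different} groups, so the sum may
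have no useful symmetry at all.

Recent work on exact tests retains a single group. Lei and Bickel \cite{LB} and
Wen, Wang and Wang \cite{WWW} treat regression with exchangeable errors.
Guo, Toulis and Wang \cite{GTW} treat errors that are invariant under
permutations of the rows and columns of an array; when the array is incomplete
they use only complete subarrays. Halkiewicz \cite{Halk} changes the signs of
disjoint contrasts in two-way layouts, with an efficiency equal to the
proportion of the information that those contrasts capture. To our knowledge,
neither the theorem of Lehmann and Stein nor that of Hoeffding has had a
counterpart for a chain of randomizations.

We provide both. Theorem~\ref{th:all} describes all exact tests, for
arbitrary groups and designs. Theorems~\ref{th:pivot} and~\ref{th:eff} show that,
although permutation tests can all be inefficient, there are other exact tests
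that asymptotically match generalized least squares (GLS) with known variances.
The construction has two steps. First, the estimator is written as an average
of many small estimators, each of whose errors can be reversed in sign by using a
different permutation in each tier. These reversals cannot be made
simultaneously. Secondly, Stein's equation \cite{Stein} is used to assemble them,
one at a time, into an exact test.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:perm} shows why
permutation tests are not enough, and Section~\ref{sec:all} gives the
characterization. The two steps of the construction are in
Sections~\ref{sec:elem} and~\ref{sec:comb}. Section~\ref{sec:eff} proves
efficiency, and Section~\ref{sec:disc} discusses limitations.

\section{The randomization-based model}
\label{sec:model}

\subsection{A chain of randomizations}

We use the model in Section~10 of \cite{BB}. Let $\Omega$ be the set of $N$
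observational units. For $i=1,\ldots,p$ there is a set $\Omega_i$ of units, a
group $G_i$ of permutations of $\Omega_i$, and a surjection
$s_i\colon\Omega\to\Omega_i$ with $\Omega\times\Omega_i$ design matrix $\bX_i$.
Here $\Omega_1=\Omega$ and $s_1$ is the identity. Treatments, from a set
$\Gamma$, are allocated to the units of one of these sets, whose size is
denoted by $n$; in a chain this set is $\Omega_p$. Let $\bX$ be the resulting
$\Omega\times\Gamma$ design matrix. The response is
\begin{equation}
\bY=\bX\btau+\sum_{i=1}^p\bX_i\bZ_i ,
\label{eq:model}
\end{equation}
where $\bZ_1,\ldots,\bZ_p$ are independent and the distribution of $\bZ_i$ is
invariant under $G_i$.

In particular, $\bZ_i$ may be an arbitrary fixed vector of unit effects,
permuted by a random element of $G_i$. No moments are assumed. We do not need
equal replication or structure balance, or even that the maps $s_i$ form a
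chain, so incomplete layouts with additive crossed random effects are included.

Let $\bL$ be a $\Gamma\times q$ matrix of rank $q$ whose columns are contrasts,
and put $\theta=\bL'\btau$. A \emph{null distribution} is any distribution of
the form~\eqref{eq:model} with $\theta=\theta_0$. A test is a Borel function
$\varphi\colon\R^\Omega\to[0,1]$, giving the probability of rejection. It is
\emph{exact} at level $\alpha$, where $0<\alpha<1$, if $\E\varphi(\bY)=\alpha$
for every null distribution.

\subsection{Matched vectors}
\label{sec:match}

Until the end of Section~\ref{sec:all} we take $\theta_0=0$, which can be
arranged by translating $\bY$. Let the columns of $\bX_0$ span
$\{\bX\btau:\bL'\btau=0\}$, and let $G_0$ be the trivial group. Under the null
hypothesis $\bX\btau=\bX_0\bZ_0$. Exactness is unaffected if we allow $\bZ_0$ to
be random and independent of the other $\bZ_i$, and we do so.

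Call vectors $a$ and $b$ in $\R^\Omega$ \emph{matched}, and write $a\sim b$, if
for each $i=0,1,\ldots,p$ there is some $g_i$ in $G_i$ such that
\begin{equation}
\bX_i'b=g_i\bX_i'a .
\label{eq:match}
\end{equation}
This is an equivalence relation, and each class lies in an orbit of $G_1$.
By independence, if $a\sim b$ then $a'\bY$ and $b'\bY$ have the same distribution under the null
hypothesis. The permutations $g_i$ may depend on $a$, and need have nothing
to do with each other.

\section{Permutation tests}
\label{sec:perm}

Let $S$ be a subspace of $\R^\Omega$, and let $G$ be a finite group of linear
transformations of $S$ such that $ga\sim a$ for all $a$ in $S$ and $g$ in $G$.
Write $y_S$ for the linear functional $a\mapsto a'y$ on $S$. By the
Cram\'er--Wold theorem, $\bY_S\circ g$ and $\bY_S$ have the same distribution under the null
hypothesis. A \emph{linear permutation test} of level $\alpha$ is a test that
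depends only on $y_S$ and whose average over each orbit
$\{y_S\circ g:g\in G\}$ is at most $\alpha$. Fisher's test has $S=\R^\Omega$. The
cyclic permutation test of \cite{LB}, and tests that change the signs of
contrasts, use proper subspaces.

In a two-tiered experiment, where $p=1$, we may take $G=G_1$ to test equality of
all treatments. The position is quite different when the design for a later
phase depends on the treatments allocated earlier, as it does for the
randomized-inclusive randomizations of \cite{BrBa}.

\begin{example}[Two-channel assay]
\label{eg:assay}
Two diets are completely randomized to $n$ animals, with equal replication. Three
samples are taken from each animal. They are assayed on arrays with two channels,
each array receiving one sample from each diet. Arrays are randomized, as are
channels within arrays. Regarding animals as vertices and arrays as edges gives
a cubic bipartite graph. We suppose that its second largest eigenvalue is at
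most a constant $\lambda<3$; arbitrarily large such graphs exist \cite{MSS}.

Let $x$ in $\R^\Omega$ be $1$ on the first diet and $-1$ on the second, and let
$\theta$ be the difference between the diets. The usual normal model has
variance matrix
\[
\bV=\sigma_0^2\bJ+\sigma_1^2\bI+\sigma_2^2\bS_{\rm arrays}+\sigma_3^2\bS_{\rm animals},
\]
with fixed positive coefficients. Here $\bJ$ is the all-$1$ matrix and $\bS_H$ is
the matrix indicating which pairs of units share a level of $H$. Since $x$ is an
eigenvector of $\bV$, the GLS estimator is $\widehat\theta=2x'\bY/N$. Denote its
standard deviation by $\sigma$. Every automorphism of the graph takes $x$ to
$\pm x$, so Fisher's test based on $|\widehat\theta|$ always gives a $p$-value of~$1$.
\end{example}

No other choice of $S$ and $G$ recovers all the information.

\begin{proposition}
\label{pr:perm}
In Example~\ref{eg:assay}, fix $\eta>0$ and consider the two alternatives
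$N(\pm\eta\sigma x/2,\bV)$. For every sequence of linear permutation tests of level
$\alpha$, the upper limit, as $n\to\infty$, of the mean of the two powers is strictly less than the
power of the two-sided test based on $\widehat\theta/\sigma$.
\end{proposition}

\begin{proof}
Expectations are under $N(0,\bV)$. Put $\bar x=x/(x'\bV x)^{1/2}$, so that
$\widehat\theta/\sigma=\bar x'\bY$, and let $\varphi^\circ$ be the indicator of
$|\bar x'\bY|>z$, where $\E\varphi^\circ=\alpha$. Suppose that tests $\varphi$
attain the power of $\varphi^\circ$ in the limit along a subsequence. The likelihood ratio of
the mixture of the alternatives is proportional to $\cosh(\eta\bar x'\bY)$. Hence
the nonnegative variable
$(\varphi^\circ-\varphi)\{\cosh(\eta\bar x'\bY)-\cosh(\eta z)\}$ has expectation
tending to zero, and so $\E|\varphi-\varphi^\circ|\to0$.

Write $\E(\bar x'\bY\mid\bY_S)=a'\bY$ with $a$ in $S$. Given $\bY_S$, the variable
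$\bar x'\bY$ is normal with variance $(a-\bar x)'\bV(a-\bar x)$. This variance
tends to zero, because $\varphi^\circ$ is approximated by a function of $\bY_S$.
Therefore $|a-\bar x|\to0$ and $a'\bJ a\to0$.

Consider the quadratic form $Q(u)=u'(3\bI-\bS_{\rm animals}+\bS_{\rm arrays})u$,
whose matrix has bounded norm and annihilates $x$. Write $u=u_1+u_2$, where
$u_1$ is constant on each animal and $u_2$ sums to zero on each animal. Then
\[
Q(u)\ge 3|u_2|^2+\tfrac12u_1'\bS_{\rm arrays}u_1-2|u_2|^2
\ge\frac{3-\lambda}{6}\,\mathrm{dist}(u,\R x)^2,
\]
since the second smallest eigenvalue of the graph is at least $-\lambda$.
Matched vectors have equal values of $Q(u)$, $|u|^2$ and $u'\bJ u$. It follows
that, uniformly in $g$, one of the two variables $(ga\pm\bar x)'\bY$ has variance
tending to zero.

Let $\psi$ be the average, over $g$ in $G$, of the indicator of $|(ga)'\bY|>z$.
We have shown that $\E|\psi-\varphi^\circ|\to0$, so $\E(\varphi\psi)\to\alpha$.
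But $\psi$ is constant on orbits, so
$\E(\varphi\psi)\le\alpha\E\psi\to\alpha^2$. This is a contradiction.
\end{proof}

\section{The class of all exact tests}
\label{sec:all}

\subsection{The characterization}

If $a\sim b$ then $F(a'\bY)-F(b'\bY)$ has expectation zero under the null hypothesis for every bounded
Borel function $F$. We show that there is no other source of exactness. For $f$ in the complex
space $L^1(\R^\Omega)$, put $\widehat f(a)=\int e^{\ii a'y}f(y)\,dy$. Let
$\mathcal A$ be the closed linear span of the densities of those null
distributions that have densities, and put
\[
\mathcal B=\{f\in L^1(\R^\Omega):\widehat f(a)=\widehat f(b)
\text{ whenever } a\sim b\}.
\]

\begin{theorem}
\label{th:all}
For all designs and all groups, $\mathcal A=\mathcal B$. Consequently, a test
$\varphi$ has expectation $\alpha$ under every null distribution with a density
if and only if $\varphi-\alpha$ is in the weak$^*$ closed span, in
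$L^\infty(\R^\Omega)$, of the functions $e^{\ii a'y}-e^{\ii b'y}$ with $a\sim b$.
\end{theorem}

Every exact test satisfies this condition. A continuous test that satisfies it
is exact, because we can add a small spherical normal error to $\bZ_1$ and pass to
the limit. If $p=1$ and the hypothesis is equality of all treatments, then
$\mathcal B$ consists of the $G_1$-invariant functions. The theorem then says that
$\varphi$ averages to $\alpha$ on almost every orbit, which is the result in
\cite{LS}.

The equality $\mathcal A=\mathcal B$ is a statement of Stone--Weierstrass type.
Such statements can fail for subalgebras of $L^1$, as Katznelson and Rudin
\cite{KR} showed. The proof uses the fact that our equivalence relation is
defined by finitely many linear subspaces.

\subsection{Proof of the characterization}

Section~\ref{sec:match} shows that $\mathcal A\subseteq\mathcal B$, and the
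second assertion follows from the first by the Hahn--Banach theorem. It remains
to show that $\mathcal B\subseteq\mathcal A$. By a \emph{bump} we mean a smooth
function of compact support. We need two facts.

\begin{enumerate}
\item[(F.a)] If $f$ in $L^1$ is $G_1$-invariant and $\beta_i$ is a
$G_i$-invariant bump for $i=0,2,\ldots,p$, then
$\widehat f(a)\prod_{i\ne1}\beta_i(\bX_i'a)$ is the transform of a member of
$\mathcal A$.
\item[(F.b)] Let $\beta$ be a radial bump on $\R^\Omega$ equal to $1$ near the
origin, and let $\mathbf P_S$ be the projector onto the orthogonal complement of
a proper subspace $S$. If $\widehat f$ vanishes on $S$, then the function with
transform $\beta(\mathbf P_Sa/\epsilon)\widehat f(a)$ tends to zero in $L^1$ as
$\epsilon\to0$.
\end{enumerate}

For (F.a), note that $f$ and the inverse transforms of the $\beta_i$ are linear
combinations of invariant probability densities. Fact (F.b) is standard. To
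verify it, write $y=(y_1,y_2)$ in $S\oplus S^\perp$, put $d=\dim S^\perp$, and let
$\mu$ be the inverse transform of the restriction of $\beta$ to $S^\perp$. Since
$\int f(y_1,z)\,dz=0$ for almost all $y_1$, the function in question is
\[
\int f(y_1,z)\,\epsilon^d\{\mu(\epsilon y_2-\epsilon z)-\mu(\epsilon y_2)\}\,dz .
\]
Its norm is at most $\iint|f(y_1,z)|\,\|\mu(\cdot-\epsilon z)-\mu\|_1\,dy_1\,dz$,
which tends to zero by dominated convergence.

Let $\mathcal L$ be the smallest family of subspaces that is closed under
intersection and under $G_1$, and contains the fixed space of every element of
$G_1$ and all the spaces
\[
\{a:\bX_i'g_1a=g_i\bX_i'a\text{ for }i=0,\ldots,p\},\qquad g_i\in G_i .
\]
This family is finite and contains $\R^\Omega$. If $S(a)$ is its smallest member
containing $a$, and $g\in G_1$, then for all $u$ in $S(a)$ we have
\begin{equation}
ga=a\ \Longrightarrow\ gu=u,\qquad\qquad ga\sim a\ \Longrightarrow\ gu\sim u.
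\label{eq:generic}
\end{equation}
Let $E_k$ be the union of the members of $\mathcal L$ of dimension at most $k$,
and let $\mathcal B_k$ consist of those $f$ in $\mathcal B$ for which $\widehat f$
vanishes on $E_k$. Thus $\mathcal B_{-1}=\mathcal B$ and $\mathcal B_N=\{0\}$. It is
enough to show that $\mathcal B_{k-1}$ lies in the closure of
$\mathcal A+\mathcal B_k$ for $0\le k\le N$.

Take $f$ in $\mathcal B_{k-1}$, and multiply $\widehat f$ by
\[
\beta(\epsilon a)\prod_{S\in\mathcal L,\ \dim S<k}\{1-\beta(\mathbf P_Sa/\epsilon)\}.
\]
This multiplier is $G_1$-invariant, so the resulting function is in $\mathcal B$.
Each factor is the transform of a measure whose total variation is bounded
independently of $\epsilon$. By (F.b), the resulting function tends to $f$ as
$\epsilon\to0$. So we may assume that the support of $\widehat f$ is compact and
misses $E_{k-1}$. Let $C$ be the union of the $G_1$-orbits of the points of this
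support that lie in $E_k$. Then $C$ is compact and misses $E_{k-1}$.

Fix $a$ in $C$. The space $S(a)$ has dimension $k$, and is the only member of
$\mathcal L$ of dimension at most $k$ that contains $a$. Hence $E_k$ coincides with
$gS(a)$ near $ga$, for each $g$ in $G_1$. Choose a bump $\beta_*$ equal to $1$ near
$a$ and $0$ near the other points of the orbit $G_1a$, and put
\[
F(u)=\frac1{|\{g\in G_1:ga=a\}|}\sum_{g\in G_1}\beta_*(gu)\widehat f(gu).
\]
This is the transform of a $G_1$-invariant integrable function. By the first
implication in~\eqref{eq:generic}, $F=\widehat f$ on $S(a)$ near $a$. By the second,
$F=\widehat f$ on $E_k$ near every point matched to $a$.

For $i\ne1$, choose a $G_i$-invariant bump $\beta_i$ equal to $1$ near the orbit
$G_i\bX_i'a$ and $0$ near those points of $\bX_i'G_1a$ that are outside this orbit.
The product $F(u)\prod_{i\ne1}\beta_i(\bX_i'u)$ agrees with $\widehat f$ on $E_k$
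near the points matched to $a$, and vanishes near the other points of $G_1a$.
Add up one such product for each equivalence class in $G_1a$. The sum agrees with
$\widehat f$ on $E_k$ in a $G_1$-invariant neighbourhood of the whole orbit.

Cover $C$ by finitely many such neighbourhoods. Take $G_1$-invariant bumps
supported in them whose sum is $1$ on $C$, multiply each by the corresponding
sum, and add. By (F.a), the result is the transform of some $f_*$ in $\mathcal A$.
It agrees with $\widehat f$ on all of $E_k$, because $\widehat f$ vanishes on
$E_k\setminus C$. So $f-f_*\in\mathcal B_k$. \qed

\begin{corollary}
Fix $\btau$. There is an exact test whose power at $\btau$ differs from $\alpha$
for some unit effects with $\bZ_1$ having a density if and only if there are
matched vectors $a$ and $b$ with $(a-b)'\bX\btau\ne0$.
\end{corollary}

\begin{proof}
If there is no such pair, then the density of $\bY$ is in $\mathcal B$, hence in
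$\mathcal A$, so every exact test has power $\alpha$. If there is one, multiply it by
a scalar so that $e^{\ii a'\bX\btau}\ne e^{\ii b'\bX\btau}$. Let $\bZ_1$ be standard
normal and the other unit effects zero. Adding to $\alpha$ a small multiple of the
real or imaginary part of $e^{\ii a'y}-e^{\ii b'y}$ gives a suitable test.
\end{proof}

\section{Elementary estimators for poset block structures}
\label{sec:elem}

Theorem~\ref{th:all} and Proposition~\ref{pr:perm} tell us to look for matched
pairs without asking that they come from a group. From now on, each
$\Omega_i$ is a poset block structure, with set $\mathcal H_i$ of generalized
factors, and $G_i$ is its full automorphism group. Let $\mathcal H$ be the disjoint
union of the $\mathcal H_i$. We regard its members as factors on $\Omega$, and call
the set of units with a given level a \emph{class}.

Choose one generalized factor $K_i$ in each $\mathcal H_i$, with $K_1$ not the finest
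one. The choice may be the factor for the overall mean. Call $K_i$ and the members of $\mathcal H_i$
marginal to it \emph{coarse}, and the other members \emph{fine}. Two units
of $\Omega$ are \emph{neighbours} if they share a level of some fine factor. In
particular, each unit is its own neighbour.

A \emph{switch} is a vector in $\{-1,0,1\}^\Omega$ whose total over each coarse
class is zero. An $\Omega\times q$ matrix $\bD$ is \emph{elementary} if the
following hold.
\begin{enumerate}
\item[(E.a)] $\bD=\sum_kd_kc_k'$, where the $d_k$ are switches with disjoint
supports and $c_k\in\R^q$.
\item[(E.b)] No two distinct units in the support of $\bD$, that is, the set of
its nonzero rows, are neighbours.
\item[(E.c)] $\bX'\bD=\bL$.
\end{enumerate}
Then $\bD'\bY$ is an \emph{elementary estimator} of $\theta$. Two elementary
matrices are \emph{adjacent}, written $\bD\approx\bD^*$, if some unit in the support
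of one is a neighbour of some unit in the support of the other.

\begin{lemma}
\label{le:flip}
Let $\bD$ be elementary. Under model~\eqref{eq:model}, the distribution of
$\bD'\bY-\theta$ is symmetric about zero, conditionally on the responses of all
units that have no neighbour in the support of $\bD$.
\end{lemma}

\begin{proof}
We may suppose that no $c_k$ is zero. Fix $i$. Within each switch and each class of
$K_i$, pair the positive entries with the negative ones. Call the images under
$s_i$ of the paired units \emph{marked}. Partners have the same level of $K_i$. By
(E.b), no two marked units share a level of a fine factor. We construct $g_i$ in
$G_i$ that exchanges each marked unit with its partner, and fixes every unit
that shares no fine level with a marked unit.

We use the description of $G_i$ in \cite{BPRS}. A unit $\upsilon$ of $\Omega_i$ has
one coordinate $\upsilon_j$ for each factor $j$. Let $A(j)$ be the set of factors in
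which $j$ is nested. Generalized factors correspond to sets $J$ such that
$A(j)\subseteq J$ for all $j$ in $J$. An element of $G_i$ is specified by arbitrary
permutations $\pi_{j,u}$ of the levels of $j$, one for each combination $u$ of levels
of $A(j)$. It replaces $\upsilon_j$ by $\pi_{j,u}(\upsilon_j)$, where
$u=\upsilon_{A(j)}$.

Let $K$ be the set corresponding to $K_i$. For $j\notin K$ and each marked
$\upsilon$, with partner $\upsilon^*$, assign the transposition
$(\upsilon_j\ \upsilon_j^*)$ to $\pi_{j,\upsilon_{A(j)}}$. If $A(j)\subseteq K$, then
partners assign the same transposition to the same permutation. The transpositions
assigned to it by different pairs are disjoint, because $A(j)\cup\{j\}$ is fine. If
$A(j)\not\subseteq K$, then $A(j)$ is fine, so each permutation is assigned at most
one transposition, possibly trivial. Let each $\pi_{j,u}$ be the product of the
distinct transpositions assigned to it, or the identity if there are none. This
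gives the required $g_i$.

Replacing every $\bZ_i$ by $\bZ_i\circ g_i$ preserves the distribution of $\bY$. It
changes the sign of $\bD'\bY-\theta=\sum_i\bD'\bX_i\bZ_i$, and does not alter the
responses on which we condition.
\end{proof}

In Example~\ref{eg:assay}, take Arrays and the overall means to be coarse. The
difference between the two responses on an array is an elementary estimator. Two
such estimators are adjacent when their arrays share an animal.

If no two estimators in a collection are adjacent, then Lemma~\ref{le:flip} shows
that the signs of their errors can be changed independently. Sometimes this is
all that is needed.

\begin{example}[Blocks in both phases]
\label{eg:blocks}
Each field plot gives one laboratory measurement. The plots are grouped into
blocks and the measurements into batches, and two treatments occur equally often
in every block and in every batch. Otherwise, blocks and batches may be related in
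any way. Take Blocks and Batches to be coarse. Pair units with opposite treatments
within blocks, and again within batches. The two pairings divide $\Omega$ into
cycles on which the treatments alternate. Each cycle gives an elementary estimator,
and no two of these are adjacent. The difference between the treatment means is a
weighted average of them, so changing signs gives an exact test based on this
difference.

Halkiewicz \cite{Halk} uses cycle contrasts to eliminate fixed effects, and also
obtains symmetry from a pairing of exchangeable errors. Here the two pairings
act on the unit effects of different tiers.
\end{example}

\section{Combining elementary estimators}
\label{sec:comb}

In general, an efficient estimator is an average of elementary estimators that are
adjacent to each other. We now turn such an average into an exact test. We allow
several competing averages, so that the weights can be chosen from the data.

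The device of leaving out a neighbourhood comes from Stein's method for local
dependence \cite{Stein,BR}, where it is used to bound the error in a normal
approximation. Here it is used to remove that error. The idea of obtaining exact
tests by applying a differential operator that annihilates expectations
goes back, for exponential families, to Wijsman \cite{Wijsman}; see also
\cite{Linnik}.

\subsection{The statistics}

Let $\mathcal D$ be a finite set of elementary matrices, and let $w_1,\ldots,w_m$ be
probability distributions on $\mathcal D$ such that
\begin{equation}
\sum_{\bD^*\approx\bD}w_j(\bD^*)\le\delta\qquad\text{for all $j$ and all $\bD$ in $\mathcal D$.}
\label{eq:delta}
\end{equation}
Choose positive constants $\kappa$ and $\nu$. Let $\nu e_{\bD}$ be the nearest point to
$\bD'\bY-\theta_0$ in the ball of radius $\kappa$ about the origin, so that
$|e_{\bD}|\le B=\kappa/\nu$. If $\theta=\theta_0$, Lemma~\ref{le:flip} gives
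\begin{equation}
\E(e_{\bD}\mid e_{\bD^*}:\bD^*\not\approx\bD)=0 .
\label{eq:zero}
\end{equation}
Put
\[
T_j=\sum_{\bD}w_j(\bD)e_{\bD},\qquad
\bW_j=\sum_{\bD}\sum_{\bD^*\approx\bD}w_j(\bD)w_j(\bD^*)e_{\bD}e_{\bD^*}',\qquad
r_j=T_j'\bW_j^{-1}T_j .
\]
The symmetric matrix $\bW_j$ estimates $\Cov(T_j)$ in the manner of a multiway
cluster-robust estimator \cite{CGM}, and $r_j$ is the corresponding Wald statistic.
Write $\bW=(\bW_1,\ldots,\bW_m)$, and let $\lambda_{\min}$ be the least eigenvalue of
any $\bW_j$. Define
\[
\rho=\min\{1,\max(0,\lambda_{\min}-1)\},\qquad
\rho_j=\rho\,\frac{(\det\bW_j)^{-\ell}}{\sum_{i=1}^m(\det\bW_i)^{-\ell}},
\]
where $\ell\ge2$ is an integer. Thus the weights $\rho_j$ favour averages with small
estimated variance. If $\rho=0$ then $\rho_j$, and any term multiplied by it, is taken
to be zero.

\subsection{The exact $p$-value}

Put $P(r)=\Pr(\chi^2_q>r)$, and divide $[0,1]$ into intervals $I_1,\ldots,I_\ell$ of equal
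length. Extend the first to $-\infty$ and the last to $+\infty$. Convolve their
indicators with a smooth symmetric density supported in
$(-1/(2\ell),1/(2\ell))$, and compose with $P$. This gives smooth nonnegative
functions $h_1,\ldots,h_\ell$ on $[0,\infty)$ whose sum is~$1$. Each is constant near
$0$ and near $\infty$, and $\E h_k(\chi^2_q)=1/\ell$. Moreover, $h_k(r)=0$ unless $P(r)$ is
within $1/(2\ell)$ of $I_k$.

Define
\[
\gamma_k(r)=\frac12\int_0^1\{h_k(rs)-1/\ell\}\,s^{q/2-1}e^{r(1-s)/2}\,ds .
\]
With a dot denoting the derivative, this smooth function satisfies Stein's equation
\begin{equation}
2r\dot\gamma_k(r)+(q-r)\gamma_k(r)=h_k(r)-1/\ell ,
\label{eq:stein}
\end{equation}
as can be seen by differentiating $2r^{q/2}e^{-r/2}\gamma_k(r)$. The same integral taken over
$(0,\infty)$ is zero. For large $r$, therefore, $\gamma_k(r)$ is a constant multiple of
$r^{-1}\int_0^\infty(1+v/r)^{q/2-1}e^{-v/2}\,dv$. Hence $\gamma_k$, $\dot\gamma_k$ and
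$\ddot\gamma_k$ are $O(r^{-1})$, $O(r^{-2})$ and $O(r^{-3})$, respectively.

For $T$ in $\R^q$, put
\[
F_{jk}(T,\bW)=\rho_j\,\gamma_k(T'\bW_j^{-1}T)\,\bW_j^{-1}T ,
\]
where $\rho_j$ is regarded as a function of $\bW$. Let $T_j^{\bD}$ and $\bW^{\bD}$ be
calculated like $T_j$ and $\bW$, but with $e_{\bD^*}$ replaced by zero whenever
$\bD^*\approx\bD$. Finally, put
\begin{equation}
\Psi_k=\sum_{j=1}^m\sum_{\bD}w_j(\bD)\,e_{\bD}'F_{jk}(T_j^{\bD},\bW^{\bD}),
\qquad
\pi_k=\frac1\ell-\Bigl(1-\frac1\ell\Bigr)\Psi_k .
\label{eq:pi}
\end{equation}

\begin{theorem}
\label{th:pivot}
There is a constant $L$, depending only on $q$, $\ell$ and $m$, such that the following
hold whenever $LB^3\delta^2\le1$.
\begin{enumerate}
\item[(i)] For every value of the data, $(\pi_1,\ldots,\pi_\ell)$ is a probability vector.
\item[(ii)] Under every null distribution, $\E\pi_k=1/\ell$ for all $k$.
\item[(iii)] If $\lambda_{\min}\ge2$, then
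$\sum_k|\pi_k-\sum_j\rho_jh_k(r_j)|\le3/\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the operator norm for matrices, and the maximum of these norms for $\bW$.
Suppose that $\lambda_{\min}\ge1$ and put $r=T'\bW_j^{-1}T$, so that
$|\bW_j^{-1}T|\le r^{1/2}$. The function $\gamma_k(r)\bW_j^{-1}T$, its derivative with
respect to $\bW_j$, and its second derivative with respect to $T$ have norms at most
\[
r^{1/2}|\gamma_k|,\qquad r^{1/2}|\gamma_k|+r^{3/2}|\dot\gamma_k|,\qquad
6r^{1/2}|\dot\gamma_k|+4r^{3/2}|\ddot\gamma_k| ,
\]
respectively. All three are bounded. On the convex set where $\lambda_{\min}\ge1$, each
$\log\det\bW_i$ is Lipschitz, and hence so is $\rho_j$, which vanishes on the boundary of
this set and outside it. Thus $F_{jk}$ is bounded, and there is a constant
$L_0=L_0(q,\ell,m)$ that bounds both its Lipschitz constant in $\bW$ and its second
derivative in $T$, for all values of the arguments. Put $L=3m\ell^2L_0$.

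Part~(ii) now follows from~\eqref{eq:zero}. Also, $\sum_k\gamma_k=0$, so $\sum_k\pi_k=1$.

Inequality~\eqref{eq:delta} gives $|T_j-T_j^{\bD}|\le B\delta$ and
$\|\bW-\bW^{\bD}\|\le2B^2\delta^2$. Write $F$ for $F_{jk}(T_j,\bW)$ and $\nabla F$ for
its Jacobian matrix with respect to $T$. By Taylor's theorem,
\[
\bigl|F_{jk}(T_j^{\bD},\bW^{\bD})-F+\nabla F\,(T_j-T_j^{\bD})\bigr|\le3L_0B^2\delta^2 .
\]
Moreover, by the definition of $\bW_j$ and equation~\eqref{eq:stein},
\begin{align*}
\sum_{\bD}w_j(\bD)\,e_{\bD}'\{F-\nabla F\,(T_j-T_j^{\bD})\}
&=T_j'F-\mathrm{trace}(\nabla F\,\bW_j)\\
&=\rho_j\{(r_j-q)\gamma_k(r_j)-2r_j\dot\gamma_k(r_j)\}\\
&=-\rho_j\{h_k(r_j)-1/\ell\}.
\end{align*}
Therefore $\Psi_k=\rho/\ell-\sum_j\rho_jh_k(r_j)+\epsilon_k$, where
$|\epsilon_k|\le3mL_0B^3\delta^2\le\ell^{-2}$. Hence
\[
\pi_k=\Bigl(1-\frac1\ell\Bigr)\Bigl\{\sum_j\rho_jh_k(r_j)+\frac{1-\rho}{\ell}-\epsilon_k\Bigr\}
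+\frac1{\ell^2}.
\]
This is nonnegative, which completes the proof of~(i). Putting $\rho=1$ and summing
over $k$ gives~(iii).
\end{proof}

Let $Q_{\theta_0}$ be the quantile function of the distribution with density $\ell\pi_k$
on $I_k$. Draw a single uniform variable $\zeta$ independently of the data, and define
\[
U(\theta_0)=Q_{\theta_0}(\zeta).
\]
By (i) and (ii), $U(\theta_0)$ is \emph{exactly uniform} under every null distribution.
So $\{\theta_0:U(\theta_0)>\alpha\}$ is a confidence region with coverage exactly
$1-\alpha$, whatever the unit effects and the other treatment effects.

The auxiliary variable can be avoided at an arbitrarily small asymptotic cost. Fix $\eta$ in $(0,1)$. On
the event $Q_{\theta_0}(1-\eta)\le t$ we have $\Pr\{U(\theta_0)\le t\mid\bY\}\ge1-\eta$.
So this event has null probability at most $t/(1-\eta)$, and
\begin{equation}
U_\eta(\theta_0)=Q_{\theta_0}(1-\eta)/(1-\eta)
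\label{eq:nonrand}
\end{equation}
is a conservative $p$-value that is a function of the data alone.

\section{Efficiency when the variances are unknown}
\label{sec:eff}

\subsection{The designs and the standard of comparison}

We judge efficiency under the usual mixed model. In this, $\bZ_i$ is a sum of independent
effects, one for each level of each $H$ in $\mathcal H_i$. The effects for $H$ have a common
distribution with mean zero and variance $\sigma_H^2>0$; it may be normal or, more
generally, sub-Gaussian. Thus $\bV=\Cov(\bY)=\sum_{H\in\mathcal H}\sigma_H^2\bS_H$. Let
$\widehat\theta$ be the GLS estimator calculated with the true $\bV$, let $\bSig$ be its
variance matrix, and put $|v|_{\bSig}^2=v'\bSig^{-1}v$. An analyst who knew $\bV$ and
assumed normality would use the $p$-value
\[
P^\circ(\theta_0)=P(|\widehat\theta-\theta_0|_{\bSig}^2).
\]

Consider a sequence of designs with $n\to\infty$, in which $p$, $\Gamma$, $\bL$ and the
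nesting relations in each tier are fixed. A \emph{cell} is a nonempty subset of $\Omega$
specified by a treatment and one level of each $K_i$. We assume that there are positive
constants $c$ and $\varepsilon$ for which the following hold.
\begin{enumerate}
\item[(D.a)] The number of levels of each $K_i$ is bounded, every cell has at least
$cN$ units, and $\theta$ is estimable when the effects of $K_1,\ldots,K_p$ are fixed.
\item[(D.b)] No fine class has more than $Nn^{-3/4-\varepsilon}$ units.
\item[(D.c)] Either the sizes of the fine classes are bounded, or, for each choice of
variance components, the coefficients of the responses in $\widehat\theta$ are $O(1/N)$.
\end{enumerate}

For equireplicate designs, (D.b) says that each fine factor has at least
$n^{3/4+\varepsilon}$ levels. Suppose, for instance, that the experiment grows through the
number of levels of one factor in each tier, while each unit of each $\Omega_i$ yields a
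bounded number of observations. Let $K_i$ consist of the factors that are neither the
growing one nor nested in it. Then the fine classes have bounded size, so (D.b) and (D.c)
hold \emph{however the tiers are allocated to each other}. Example~\ref{eg:assay} satisfies
all three conditions, with only the overall means taken to be coarse.

\begin{theorem}
\label{th:eff}
Assume \textup{(D.a)--(D.c)}. There are $p$-values $U(\theta_0)$, depending only on the design,
the data and one auxiliary uniform variable, with the following properties.
\begin{enumerate}
\item[(i)] For every design in the sequence, and every distribution~\eqref{eq:model} with
$\theta=\theta_0$, the variable $U(\theta_0)$ is exactly uniform on $[0,1]$.
\item[(ii)] Under the mixed model, for all fixed distributions of the effects and every
constant $C$,
\[
\sup_{|\theta_0-\theta|\le C}|U(\theta_0)-P^\circ(\theta_0)|\longrightarrow0
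\quad\text{in probability.}
\]
\end{enumerate}
For fixed $\eta$, part \textup{(ii)} also holds with $(1-\eta)U_\eta$ in place of $U$.
\end{theorem}

The proof occupies the rest of this section. Put $\delta_0=n^{-3/4-\varepsilon}$, and write
$\preceq$ for the usual order on symmetric matrices. If treatments are allocated to
$\Omega_i$, then $|\bX'a|^2\le n|\bX_i'a|^2$ for all $a$. The finest factor in
$\mathcal H_i$ has a positive variance component, so there is a constant $c_1>0$ such that
\begin{equation}
\bSig\succeq c_1n^{-1}\bI .
\label{eq:lower}
\end{equation}
By (D.a), only finitely many patterns of cells occur. Constants that depend only on the
pattern are therefore bounded.

\subsection{Estimators with small coefficients}

Let $\mathcal M_\ell$ be the set of $\Omega\times q$ matrices $\bA$ such that $\bX'\bA=\bL$,
each column has total zero on each coarse class, and no entry exceeds $\ell/N$ in modulus.

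\begin{lemma}
\label{le:small}
If $\ell\to\infty$, however slowly, then there are matrices $\bA_*$ in $\mathcal M_\ell$
with $\bA_*'\bV\bA_*\preceq(1+o(1))\bSig$.
\end{lemma}

\begin{proof}
By (D.a), there is a matrix $\bA_0$ with $\bX'\bA_0=\bL$ and zero coarse totals. These
conditions involve only cell totals, so we may take its columns to be constant on cells,
with entries $O(1/N)$. Write $\widehat\theta=\bA'\bY$, and split $\bV$ into its coarse and
fine parts $\bV_{\rm c}$ and $\bV_{\rm f}$.

We first show that, for each fixed $\eta>0$, there is a matrix $\bA_1$ with the same cell
totals as $\bA$, with entries $O(1/N)$, and with $\bA_1'\bV\bA_1\preceq(1+\eta)\bSig$. In the
second case of (D.c), take $\bA_1=\bA$.

In the first case, $\bV_{\rm f}$ has bounded row sums, and its eigenvalues lie in a fixed
compact subinterval of $(0,\infty)$. Comparison with $\bA_0$ gives $\|\bSig\|=O(1/N)$, so
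$\|\bA\|=O(N^{-1/2})$. The columns of $\bV\bA$ lie in the column space of $\bX$. Hence
the columns of $\bV_{\rm f}\bA=\bV\bA-\bV_{\rm c}\bA$ are constant on cells. They have norm
$O(N^{-1/2})$, so their entries are $O(1/N)$. Choose a polynomial $g$ with
$|tg(t)-1|\le\eta_1$ on the above interval. Then $g(\bV_{\rm f})\bV_{\rm f}\bA$ has entries
$O(1/N)$, and its distance from $\bA$ is at most $\eta_1\|\bA\|$. Obtain $\bA_1$ from it by adding a
matrix, constant on cells, that restores the cell totals of $\bA$. This keeps the entries
$O(1/N)$ and does not increase the distance. The variance matrix of $(\bA_1-\bA)'\bY$ is now
$O(\eta_1^2/N)$, with a constant independent of $\eta_1$. By~\eqref{eq:lower}, this suffices when $\eta_1$ is small.

Next we remove the coarse totals. The matrix $\bA_1-\bA_0$ has zero treatment totals and the
same coarse totals as $\bA_1$. Let $\bA_2$ be the matrix with these two properties whose columns have least
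norm; they are constant on cells. For $v$ in $\R^q$, let $t(v)$ be the norm of the vector
of coarse totals of $\bA_1v$. The entries of $\bA_2v$ are $O(t(v)/N)$, so (D.b) gives
$v'\bA_2'\bV_{\rm f}\bA_2v=O(\delta_0t(v)^2)$. Also, $t(v)^2=O(v'\bA_1'\bV\bA_1v)$, because the
coarse variance components are positive. Hence $\bA_1-\bA_2$ lies in $\mathcal M_\ell$ for
large $\ell$, and gives an estimator whose variance matrix is at most
$(1+O(\delta_0^{1/2}))(1+\eta)\bSig$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\subsection{Decomposition into elementary estimators}

Write $\|\cdot\|_1$ for the sum of the moduli of the entries of a matrix.

\begin{lemma}
\label{le:decomp}
For large $n$ and each $\bA$ in $\mathcal M_\ell$, there is a random elementary matrix $\bD$,
taking finitely many values, with the following properties. Its support has bounded size and
contains any given unit with probability $O(1/N)$; moreover, $\|\bD\|_1=O(\ell)$ and
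$\|\E\bD-\bA\|_1=O(\ell\delta_0)$. The constants do not depend on $\ell$ or $\bA$.
\end{lemma}

\begin{proof}
The vectors indexed by cells whose coarse totals vanish form a rational subspace. Choose an
integer basis $z_1,z_2,\ldots$ for it. The matrix of cell totals of $\bA$ is $\sum_kz_kc_k'$,
with $|c_k|=O(\ell)$. For each $k$ and each cell $\Xi$, draw $|z_k(\Xi)|$ units uniformly from
$\Xi$, and give each the sign of $z_k(\Xi)$. Let $d_k$ be the signed sum of their indicator
vectors, over all cells. The expectation of $\sum_kd_kc_k'$ is the matrix obtained by
averaging $\bA$ within cells.

Let $\bA^\circ$ be $\bA$ minus that average. Its entries have modulus at most $2\ell/N$. For
each cell $\Xi$ and each column $j$, draw one unit $\omega$ from $\Xi$ with probabilities
$1/|\Xi|+\bA^\circ_{\omega j}/(2\ell)$, and another unit $\omega^*$ uniformly. Add $2\ell$ to the
$(\omega,j)$-entry of $\sum_kd_kc_k'$ and subtract $2\ell$ from the $(\omega^*,j)$-entry.

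The resulting matrix has expectation $\bA$. It always has the same cell totals as $\bA$, so
it satisfies (E.c), and its $\|\cdot\|_1$ norm is $O(\ell)$. Make all the draws independent. Their number is
bounded, and each selects any given unit with probability at most $2/(cN)$. By (D.b), the
probability that two draws give neighbours is $O(\delta_0)$. Conditioning on the absence of
neighbours gives the required $\bD$.
\end{proof}

\subsection{The choice of weights}

Let $\bV_1,\ldots,\bV_m$ be the variance matrices whose components all lie in
$\{1/\ell,2/\ell,\ldots,\ell\}$, so that $m=\ell^{2|\mathcal H|}$. Let $\ell\to\infty$ so slowly
that $m$, $\ell^{4q}$ and $L$ are all at most $(\log n)^{1/2}$. Choose $\bA_j$ in
$\mathcal M_\ell$ to minimize $\det(\bA_j'\bV_j\bA_j)$. Let $w_j$ be the distribution given for
$\bA_j$ by Lemma~\ref{le:decomp}, and let $\mathcal D$ be the union of the supports of the
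$w_j$. Then~\eqref{eq:delta} holds with $\delta=O(\delta_0)$. Take
\[
\kappa=\log n,\qquad \nu=n^{-1/2}/\log n .
\]
All these choices depend only on the design. Since
$LB^3\delta^2=O(n^{-2\varepsilon}\log^7n)$, Theorem~\ref{th:pivot} applies for all large $n$.
For the finitely many designs for which the construction is not available, put $\pi_k=1/\ell$.
This proves part~(i) of Theorem~\ref{th:eff}.

From now on we work under the mixed model. Put
$\widehat\theta_j=\sum_{\bD}w_j(\bD)\bD'\bY$ and $\bSig_j=\Cov(\widehat\theta_j)$. This estimator
is linear and unbiased, so the Gauss--Markov theorem gives
$\Cov(\widehat\theta_j-\widehat\theta)=\bSig_j-\bSig\succeq0$. By Lemma~\ref{le:decomp}, the
coordinates of $\widehat\theta_j-\bA_j'\bY$ have standard deviation $O(\ell\delta_0)=o(n^{-1/2})$.
In view of~\eqref{eq:lower}, $\bSig_j$ and $\bA_j'\bV\bA_j$ agree to within a factor $1+o(1)$, uniformly in $j$.

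Every $\bV_j$ is within a factor $O(\ell)$ of $\bV$ in the order $\preceq$, and some $\bV_j$ is
within a factor $1+O(1/\ell)$. Comparing $\bA_j$ with the matrix $\bA_*$ of
Lemma~\ref{le:small} shows that $\det\bSig_j/\det\bSig$ is $O(\ell^{2q})$ for all $j$, and that its
minimum over $j$ tends to~$1$. All eigenvalues of $\bSig^{-1}\bSig_j$ are at least $1$, so each
is at most this ratio. In particular,
\begin{equation}
\bSig_j\preceq O((\log n)^{1/2})\,\bSig\qquad\text{for all } j.
\label{eq:crude}
\end{equation}

Call $j$ \emph{good} if $\log\det\bSig_j$ is within $\ell^{-1/2}$ of its minimum over $j$. Then
$\bSig_j\preceq(1+o(1))\bSig$ uniformly over good $j$. Let $\rho_j^\circ$ be proportional to
$(\det\bSig_j)^{-\ell}$, with $\sum_j\rho_j^\circ=1$. The indices that are not good have total
weight at most $me^{-\sqrt\ell}$. Hence
\begin{equation}
\sum_{j\text{ not good}}\rho_j^\circ\to0,\qquad
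\E\sum_{j\text{ good}}\rho_j^\circ\,|\widehat\theta_j-\widehat\theta|_{\bSig}^2\to0 .
\label{eq:good}
\end{equation}

\subsection{Estimating the variances}

Put $\Delta=\theta-\theta_0$ and $\xi_{\bD}=\bD'\bY-\theta$. The coarse effects cancel from
$\xi_{\bD}$, which therefore involves only the effects of fine levels occurring on the support of
$\bD$. So two families of these variables are independent if no member of one is adjacent to a
member of the other. Each $\xi_{\bD}$ has mean zero and is sub-Gaussian with scale $O(\ell)$.

First consider the truncation at $\kappa$. Let
$b_j=\sum_{\bD}w_j(\bD)|\xi_{\bD}|\,1\{|\xi_{\bD}|>\kappa/2\}$. Since
$\kappa^2/\ell^2\ge(\log n)^{7/4}$, the expectation of $b_j$ is smaller than every power of $1/n$.
For all $|\Delta|\le\kappa/2$, truncation changes $\nu T_j$ by at most $b_j$, and $\nu^2\bW_j$ by
at most $2\kappa b_j+b_j^2$. With probability tending to $1$, all these changes are less than
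$n^{-2}$.

Without truncation we would have $\nu T_j=\widehat\theta_j-\theta_0$. To express $\bW_j$, put
$\delta_j(\bD)=\sum_{\bD^*\approx\bD}w_j(\bD^*)$ and
\[
\bar\delta_j=\sum_{\bD}w_j(\bD)\delta_j(\bD),\quad
M_j=\sum_{\bD}w_j(\bD)\delta_j(\bD)\xi_{\bD},\quad
\widehat{\bSig}_j=\sum_{\bD}\sum_{\bD^*\approx\bD}w_j(\bD)w_j(\bD^*)\xi_{\bD}\xi_{\bD^*}' .
\]
Then $0<\bar\delta_j\le\delta$, and without truncation
\begin{equation}
\nu^2\bW_j=\widehat{\bSig}_j-M_jM_j'/\bar\delta_j
+\bar\delta_j(\Delta+M_j/\bar\delta_j)(\Delta+M_j/\bar\delta_j)' .
\label{eq:square}
\end{equation}
Independence gives $\E\widehat{\bSig}_j=\bSig_j$ and $\E|M_j|^2=O(\ell^2\delta^2\bar\delta_j)$.
Two terms of $\widehat{\bSig}_j$ are independent unless a matrix in one pair is adjacent to a matrix
in the other. By~\eqref{eq:delta}, such quadruples have total weight at most $4\delta^3$. Hence
$\E\|\widehat{\bSig}_j-\bSig_j\|^2=O(\ell^4\delta^3)=O(\ell^4n^{-9/4})$.

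By Markov's inequality, with probability tending to $1$ both $\|\widehat{\bSig}_j-\bSig_j\|$ and
$|M_j|^2/\bar\delta_j$ are at most $n^{-11/10}$ for all $j$. Combining this
with~\eqref{eq:lower} and~\eqref{eq:square}, and restoring the truncation, we find that with probability
tending to $1$,
\begin{equation}
\begin{gathered}
|\nu T_j-(\widehat\theta_j-\theta_0)|\le n^{-2},\\
(1-n^{-1/20})\bSig_j\preceq\nu^2\bW_j\preceq(1+n^{-1/20})\bSig_j+2\delta\Delta\Delta'
\end{gathered}
\label{eq:sandwich}
\end{equation}
for all $j$ and all $|\Delta|\le\kappa/2$. By~\eqref{eq:lower} and the choice of $\nu$, this implies
that $\lambda_{\min}\ge2$ for large $n$.

\subsection{Comparing the $p$-values}

We claim that
\begin{equation}
\sup_{|\Delta|\le\kappa/2}\ \sum_j\rho_j\,|P(r_j)-P^\circ(\theta_0)|\longrightarrow0
\quad\text{in probability.}
\label{eq:claim}
\end{equation}
We may assume~\eqref{eq:sandwich}. Put $R=|\Delta|_{\bSig}$.

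Suppose first that $R\le\log n$. Since $\Delta\Delta'\preceq R^2\bSig_j$, the matrix $\nu^2\bW_j$ is
within a factor $1+O(n^{-1/20})$ of $\bSig_j$. Therefore $\rho_j/\rho_j^\circ\to1$ uniformly. For
good $j$ we have, again uniformly,
\[
r_j^{1/2}=(1+o(1))\,|\widehat\theta-\theta_0|_{\bSig}
+O(|\widehat\theta_j-\widehat\theta|_{\bSig})+o(1).
\]
Both the derivative of $t\mapsto P(t^2)$ and its product with $t$ are bounded on $(0,\infty)$. So
$|P(r_j)-P^\circ(\theta_0)|=O(|\widehat\theta_j-\widehat\theta|_{\bSig})+o(1)$, and~\eqref{eq:good}
proves the claim for these values of $\Delta$.

Now suppose that $R>\log n$. By~\eqref{eq:crude}, Chebyshev's inequality and the bound on $m$,
we may assume that $|\widehat\theta-\theta|_{\bSig}$ and all the
$|\widehat\theta_j-\theta|_{\bSig}$ are at most $\frac12\log n$. Then $P^\circ(\theta_0)\to0$
uniformly. With $v=\bSig^{-1}\Delta$, the Cauchy--Schwarz inequality gives
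\[
r_j\ge\frac{(v'\nu T_j)^2}{v'\nu^2\bW_jv}
\ge\frac{(R^2/3)^2}{O((\log n)^{1/2})R^2+2\delta R^4}.
\]
This tends to infinity uniformly, so $P(r_j)\to0$ as well. Thus~\eqref{eq:claim} holds.

Theorem~\ref{th:pivot}(iii), the supports of the $h_k$ and~\eqref{eq:claim} now show the following.
For each $t>0$, the conditional probability, given $\bY$, that $|U(\theta_0)-P^\circ(\theta_0)|>t$
tends to zero in probability, uniformly over $|\Delta|\le\kappa/2$. Hence
$Q_{\theta_0}(u)-P^\circ(\theta_0)$ tends to zero in probability, uniformly over these $\theta_0$ and
over $u$ in any compact subset of $(0,1)$. Taking $u=\zeta$, and then $u=1-\eta$, completes the
proof of Theorem~\ref{th:eff}. \qed

\section{Discussion}
\label{sec:disc}

In the model of Bailey and Brien \cite{BB}, randomization justifies exact tests and confidence regions
as well as expectations and variances. With one randomization, exactness comes from a group
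acting on the data. With a chain, it comes from the equivalence relation~\eqref{eq:match}, and
Theorem~\ref{th:all} shows that it comes from nothing else. The distinction matters. In
Example~\ref{eg:assay}, Fisher's test is powerless and every linear permutation test is inefficient,
yet an exact test attains the power of GLS with known variances. Neither structure balance nor the
anova-applicability of \cite{BB} is required, and the individual variance components need not be
estimable.

Theorem~\ref{th:eff} is a result about what is attainable, like that of Romano and Wolf \cite{RW} on
conservative but efficient intervals for a bounded mean. Our constants are crude. In a small
experiment, the condition $LB^3\delta^2\le1$ forces so much truncation that the test has little
power. It also uses a scale of measurement fixed in advance. There, changing the signs of
nonadjacent elementary estimators, as in Example~\ref{eg:blocks}, is the practical procedure.

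Three restrictions remain. We have assumed additivity of treatment and unit effects throughout.
Theorem~\ref{th:eff} keeps the number of treatments fixed, so it does not address the efficiency of
variety trials in which the number of lines grows. Finally, its conditions exclude factors whose number of
levels is unbounded but at most $n^{3/4}$, such as the rows and columns of one large square.
Theorems~\ref{th:all} and~\ref{th:pivot} apply to these larger classes of design, but we do not know whether they
always admit an efficient exact test.

\begin{thebibliography}{99}

\bibitem{BB} Bailey, R.~A. and C.~J. Brien (2016).
Randomization-based models for multitiered experiments: I. A chain of randomizations.
\emph{Ann. Statist.} 44, 1131--1164. Section numbers refer to arXiv:1310.4132v1.

\bibitem{BPRS} Bailey, R.~A., C.~E. Praeger, C.~A. Rowley, and T.~P. Speed (1983).
Generalized wreath products of permutation groups.
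\emph{Proc. Lond. Math. Soc.} 47, 69--82.

\bibitem{BR} Baldi, P. and Y. Rinott (1989).
On normal approximations of distributions in terms of dependency graphs.
\emph{Ann. Probab.} 17, 1646--1650.

\bibitem{BrBa} Brien, C.~J. and R.~A. Bailey (2006).
Multiple randomizations. \emph{J. R. Statist. Soc.} B 68, 571--609.

\bibitem{CGM} Cameron, A.~C., J.~B. Gelbach, and D.~L. Miller (2011).
Robust inference with multiway clustering.
\emph{J. Bus. Econom. Statist.} 29, 238--249.

\bibitem{Fisher} Fisher, R.~A. (1935).
\emph{The Design of Experiments}. Edinburgh: Oliver and Boyd.

\bibitem{GTW} Guo, W., P. Toulis, and Y. Wang (2026).
Finite-sample valid permutation inference under multi-way clustering.
arXiv:2601.08610.

\bibitem{Halk} Halkiewicz, S.~M.~S. (2026).
Exact inference in fixed-effect regressions with concentrated identifying variation.
arXiv:2608.04839.

\bibitem{Hoeffding} Hoeffding, W. (1952).
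The large-sample power of tests based on permutations of observations.
\emph{Ann. Math. Statist.} 23, 169--192.

\bibitem{KR} Katznelson, Y. and W. Rudin (1961).
The Stone--Weierstrass property in Banach algebras.
\emph{Pacific J. Math.} 11, 253--265.

\bibitem{LS} Lehmann, E.~L. and C. Stein (1949).
On the theory of some non-parametric hypotheses.
\emph{Ann. Math. Statist.} 20, 28--45.

\bibitem{LB} Lei, L. and P.~J. Bickel (2021).
An assumption-free exact test for fixed-design linear models with exchangeable errors.
\emph{Biometrika} 108, 397--412.

\bibitem{Linnik} Linnik, Yu.~V. (1968).
\emph{Statistical Problems with Nuisance Parameters}.
Providence: American Mathematical Society.

\bibitem{MSS} Marcus, A.~W., D.~A. Spielman, and N. Srivastava (2015).
Interlacing families I: Bipartite Ramanujan graphs of all degrees.
\emph{Ann. of Math.} 182, 307--325.

\bibitem{RW} Romano, J.~P. and M. Wolf (2000).
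Finite sample nonparametric inference and large sample efficiency.
\emph{Ann. Statist.} 28, 756--778.

\bibitem{Stein} Stein, C. (1972).
A bound for the error in the normal approximation to the distribution of a sum of
dependent random variables.
In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~2, pp.~583--602.

\bibitem{WWW} Wen, K., T. Wang, and Y. Wang (2025).
Residual permutation test for regression coefficient testing.
\emph{Ann. Statist.} 53, 724--748.

\bibitem{Wijsman} Wijsman, R.~A. (1958).
Incomplete sufficient statistics and similar tests.
\emph{Ann. Math. Statist.} 29, 1028--1045.

\end{thebibliography}

\end{document}
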